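# Average-Case Gaps of the Batch and Runtime Bounds for the Oven Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Oven Scheduling Problem (OSP), jobs can share a batch only if they fit into the oven together and their ranges of admissible processing times overlap. Da Ros, Lackner and Musliu bound the number of batches and the oven runtime from below by splitting jobs into unit pieces, after which one greedy solution minimizes both. We determine the expected gaps of their bounds in a random model. It has $n$ jobs, fixed numbers of attributes and of always available ovens of equal capacity $c$, minimal processing times uniform on $[1,2]$, and a common processing-time tolerance $w\le1$.

For sizes uniform on $\{1,\dots,c\}$ and sufficiently large $c$ and $nw$, put $\ell=\ln\min(c,n)$ and $\kappa=\ln\min(c,nw)$. The gap is $\Theta(\sqrt n+\kappa^{3/2}/w)$ for the number of batches and $\Theta(\sqrt{n\ell}+\kappa^{3/2}/w)$ for the runtime. For every solution method, the product of its two expected gaps is $\Omega(n\ell)$. The whole trade-off curve is attained, up to constants, in polynomial time. We also prove a trichotomy for one oven, one attribute, fixed $c$, large $nw$, and any size distribution that gives size 1 positive probability.

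## 1 Introduction

Heat treatment of electronic components consumes much energy, so manufacturers process several jobs in each oven run. The Oven Scheduling Problem of Lackner et al. [9] models this task. Every job has a size and an interval of admissible processing times, and the intervals in a batch must have a common point.

Da Ros, Lackner and Musliu [7] developed fast lower bounds for the OSP. Their main tool is the algorithm GAC+, a variant of an algorithm of Finke et al. [8]. Once jobs are split into unit pieces, it minimizes the number of batches and the runtime simultaneously. Their experiments show relative gaps that tend to shrink as instances grow. We ask how large the gaps are on random instances, how they depend on the width of the intervals, and whether the two objectives still agree when jobs cannot be split.

Earlier work on packing with interval compatibility mostly concerns the worst case. There, for one oven, splitting changes the number of batches by a factor of at most 2 (see Chiang et al. [3] and the references there). Average-case results are classical when all jobs are compatible. Optimal bin packing of uniform items wastes $\Theta(\sqrt n)$ [11]. For discrete sizes, Courcoubetis and Weber [6] showed that the waste is $\Theta(n)$, $\Theta(\sqrt n)$ or $O(1)$.

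In that setting, the runtime is the height of a level packing of rectangles in a strip. Coffman and Shor [5] studied such packings through planar matching, following Shor [13, 14]. The order $\sqrt{n\log n}$ for continuous sizes without a tolerance constraint belongs to this line of work, and we do not claim it. The closest relative of our trade-off is due to Shah and Tsitsiklis [12]. For uniform items waiting for bins at load $1-1/h$, they place the optimal queue size between $\Omega(h\log h)$ and $O(h\log^{3/2}h)$. These average-case analyses impose no maximal processing times.

Our contributions, all for the random model of Section 2, are the following:

- For uniform sizes, we find the order of both gaps jointly in $n$, $c$ and $w$, provided $c$ and $nw$ exceed a constant.
- Under the same assumptions, we find the order of the entire trade-off between the two gaps. For wide tolerances, optimizing either objective inflates the gap of the other by a factor of order at least $\sqrt\ell$.
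- We extend the Courcoubetis–Weber trichotomy to tolerances and to the runtime, for distributions that include size 1.
- As a tool, we show how to merge the guarantees of two planar matching theorems, due to Leighton and Shor and to Shor, into one solution.

Section 2 describes the model and recalls the bounds. Section 3 presents the results, and Section 4 concludes. The longer proofs are in the appendix.

## 2 The Oven Scheduling Problem on random instances

There are $k$ ovens of integer capacity $c$, $a$ attributes, and $n$ jobs. The attribute and the non-empty set of eligible ovens of each job are arbitrary, but fixed in advance. Job $j$ has a random size $s_j\in\{1,\dots,c\}$ and processing times
$$mint_j=1+t_j,\qquad maxt_j=mint_j+w.$$
Here $w\in(0,1]$ is the *tolerance*, and the *time* $t_j$ is uniform on $[0,1]$. All sizes and times are independent.

A *batching* partitions the jobs into batches that obey three rules:

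- **Attribute and eligibility:** the jobs of a batch share their attribute and an eligible oven.
- **Capacity:** their sizes sum to at most $c$. A batch of total size $c$ is *full*.
- **Processing time:** their times differ by at most $w$. The batch runs for the largest $mint_j$ among them.

We write $b$ for the number of batches and $p$ for their cumulative processing time, the *runtime*. Their separate minima are $b^*$ and $p^*$. Ovens are always available, so every batching can be scheduled. We do not consider tardiness or setup costs.

### 2.1 Lower bounds for the OSP

The bounds of [7] are sums over the attributes. A job is *large* if it fits together with no other job of its attribute, and *small* otherwise. Each large job is charged one batch of length $mint_j$. For each objective, the small jobs are charged the larger of the following two values.

- **Compatibility bound.** Split the small jobs into unit pieces and sort them by non-increasing time. GAC+ repeatedly opens a batch, labels it with the first remaining piece, and inserts the first $c$ remaining pieces compatible with the label, or all of them if there are fewer.
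- **Eligibility bound.** The small jobs form at most $k+1$ groups: one per oven for the jobs restricted to it, and one for the rest. A group of total size $cv$ is charged at most $\lceil v\rceil$ batches, whose lengths are the smallest values $mint_j$ of the group. One of all these lengths is then replaced by the largest $mint_j$ of a small job.

We call the resulting bounds $b_{LB}$ and $p_{LB}$. A *method* assigns a batching to each instance. It sees the whole instance, and it may be randomized or inefficient. Its gaps are
$$\Delta_b=\mathbb E[b-b_{LB}],\qquad \Delta_p=\mathbb E[p-p_{LB}].$$

## 3 Gaps between the bounds and the optimal solution cost

The letters $C$ and $\gamma$ denote positive constants whose values may change. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. For uniform sizes, constants depend only on $k$ and $a$. In Theorem 2 they depend on $c$ and the size distribution.

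### 3.1 Unused capacity and excess heating

Let $V=\sum_js_j/c$ and $W=\sum_j(s_j/c)\,mint_j$. For a batching in which job $j$ is processed for time $P_j$, define
$$U=b-V,\qquad H=\sum_j\frac{s_j}{c}(P_j-mint_j).$$
Thus $U$ is the unused capacity and $H$ is the excess heating. The difference $p-W-H$ is the unused capacity weighted by batch length, so
$$U+H\le p-W\le 2U+H.\tag{1}$$

**Lemma 1.** *Let $Z$ count the large jobs of size less than $c$ and the non-full batches of GAC+. Then $b_{LB}-V$ and $p_{LB}-W$ lie between $0$ and $C(1+Z)$. For uniform sizes, $\mathbb EZ\lesssim1/w$.*

*Proof.* Fix an attribute. A large job is charged at least its share of $V$ or $W$. The excess is at most 2, and it is zero if the job has size $c$.

All jobs have the same tolerance, so the batches of GAC+ are consecutive segments of the sorted list. The excess heating of a batch is at most the drop in time from its label to the next label, or to 0 for the last batch. Hence $H\le1$. Also $0\le U\le Z$, and (1) applies to the unit pieces.

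In a group of the eligibility bound, the weights $s_j/c$ are at most 1 and sum to $v$. The $\lfloor v\rfloor$ smallest values $mint_j$ therefore sum to at most the group's share of $W$. So this bound exceeds the small jobs' shares of $V$ and $W$ by $O(k)$. This proves the first claim.

After a non-full batch, the label drops by more than $w$, so there are at most $1+1/w$ such batches. Suppose the sizes are uniform and the attribute has $n'\ge2$ jobs. Let $m$ be the smallest size among those other than $j$. Job $j$ is large and smaller than $c$ with probability $\mathbb E(m-1)/c$. This is at most the expected minimum of $n'-1$ uniform variables on $[0,1]$, which is $1/n'$. ∎

### 3.2 Uniformly distributed job sizes

Let the sizes be uniform on $\{1,\dots,c\}$, and put
$$\ell=\ln\min(c,n),\qquad\kappa=\ln\min(c,nw),\qquad D_0=\sqrt n+\frac{\kappa^{3/2}}w.$$

**Theorem 1.** *There is a constant $c_0=c_0(k,a)$ such that the following holds whenever $\min(c,nw)\ge c_0$.*

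1. *Every method satisfies $\Delta_b\gtrsim D_0$ and $\Delta_p\gtrsim\Delta_b+n\ell/\Delta_b$.*
2. *For every $D\ge D_0$, a deterministic polynomial-time method with at most two jobs per batch satisfies $\Delta_b\lesssim D$ and $\Delta_p\lesssim D+n\ell/D$.*

Taking $D=D_0$ and $D=\max(D_0,\sqrt{n\ell})$ gives the two optimal gaps.

**Corollary 1.** *Under the same assumptions,*
$$\mathbb E[b^*-b_{LB}]\asymp\sqrt n+\frac{\kappa^{3/2}}w,\qquad \mathbb E[p^*-p_{LB}]\asymp\sqrt{n\ell}+\frac{\kappa^{3/2}}w.$$
*If $w\ge\ell^{3/2}/\sqrt n$, every method that minimizes $b$ has $\Delta_p\gtrsim\ell\sqrt n$, and every method that minimizes $p$ has $\Delta_b\gtrsim\sqrt{n\ell}$.*

For $c\ge\sqrt n$, the two objectives thus have different critical tolerances. These are $(\ln n)^{3/2}/\sqrt n$ for the number of batches and $(\ln n)/\sqrt n$ for the runtime. Below them, each window of length $w$ costs only $\Theta(\kappa^{3/2})$, although it holds about $nw$ jobs. Treating the windows as incompatible job families would cost order $\sqrt{nw}$ each.

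Call a job *heavy* if $s_j>c/2$ and *light* if $s_j<c/2$. Let $\omega_j$ be $1$ for heavy jobs, $0$ for light jobs, and $1/2$ otherwise. The difference $\omega_j-s_j/c$ vanishes at size $c$ and changes sign under $s\mapsto c-s$. It is therefore centered, and
$$\mathbb EU=\mathbb E\Big[b-\sum_j\omega_j\Big].\tag{2}$$

Theorem 1 rests on two propositions. The first is proved in Appendix A.1, and the second in Appendices A.2 and A.3.

**Proposition 1.** *If $\min(c,nw)$ is sufficiently large, every method satisfies $\mathbb EU\gtrsim D_0$ and $\mathbb EU+\mathbb EH\gtrsim n\ell/\mathbb EU$.*

**Proposition 2.** *Let $c$ be sufficiently large, let $D\ge\sqrt n$, and put $K_*=\max(1,\ln\min(c,n/D))$. Ignoring attributes, eligibility and tolerance, one can randomly select disjoint pairs of jobs, each of total size at most $c$ and total $\omega$-weight 1, such that:*

- *the expected number of unpaired jobs of size less than $c$ is $O(D)$;*
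- *every pair satisfies $|t_i-t_j|\le C_1K_*^{3/2}/D$, for an absolute constant $C_1\ge1$;*
- *the expected sum of $|t_i-t_j|$ over the pairs is $O(nK_*/D)$.*

*Proof of Theorem 1.* By Lemma 1, replacing $V,W$ by $b_{LB},p_{LB}$ lowers the expected gaps by $O(1/w)$. For large $c_0$, this is at most $\mathbb EU/2$ by Proposition 1. Hence $\Delta_b\asymp\mathbb EU$, and (1) gives $\Delta_p\ge\mathbb EU/2+\mathbb EH$. Part 1 follows.

For part 2, classify the jobs by attribute and first eligible oven. Apply Proposition 2 to each of the at most $ka$ classes, with $C_1D$ in place of $D$. Since $n/D\le nw$, we have $K_*\le\kappa\le\ell$, so all pairs respect the tolerance. Process the unpaired jobs alone. By (2), $\mathbb EU\lesssim D$. Moreover $\mathbb EH\lesssim n\ell/D$, so by (1),
$$\mathbb E\Big[\frac{b-V}D+\frac{p-W}{D+n\ell/D}\Big]\lesssim1.$$
A maximum-weight matching minimizes the bracket over all batchings with at most two jobs per batch. Both terms are non-negative, so each has expectation $O(1)$ for this minimizer. Finally, $b_{LB}\ge V$ and $p_{LB}\ge W$. ∎

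### 3.3 Other size distributions at fixed capacity

Now fix $c$ and a size distribution $\pi$ with support $\Sigma$. A *pattern* is a vector $v\in\mathbb N_0^\Sigma$ with $\sum_ssv_s=c$. Let $\Gamma\subseteq\mathbb R^\Sigma$ be the convex cone generated by the patterns.

**Theorem 2.** *Let $k=a=1$ and $\pi_1>0$, and let $nw$ exceed a constant depending on $c$ and $\pi$. Then $\mathbb E[b^*-b_{LB}]$ and $\mathbb E[p^*-p_{LB}]$ are both*

1. *$\Theta(n)$ if $\pi\notin\Gamma$;*
2. *$\Theta(\sqrt n+1/w)$ if $\pi$ lies on the boundary of $\Gamma$;*
3. *$O(1+e^{-\gamma nw}/w)$ if $\pi$ lies in the interior of $\Gamma$.*

*In each case, one method attains both upper bounds.*

The proof is in Appendix A.4. The uniform distribution on $\{1,\dots,s\}$ with $s\le c-2$ lies in the interior of $\Gamma$ [4, 6]. For such sizes, both bounds of [7] are exact up to an expected additive constant as soon as $w\ge C(\ln n)/n$.

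## 4 Conclusion

We analyzed the batch and runtime bounds of [7] on random instances with equal capacities and a common tolerance. For uniform sizes, their relative gaps vanish as $c$ and $nw$ grow. For wide tolerances and growing capacity, however, no method approaches both bounds at the best possible rate. The agreement of the two objectives in GAC+ thus depends on splitting the jobs.

Our model is an idealization and does not reproduce the benchmark generator. Unequal capacities, job-dependent tolerances, and the bounds on tardiness and setup costs remain to be analyzed.

## References

1. Acerbi, E., Fusco, N.: Semicontinuity problems in the calculus of variations. Arch. Rational Mech. Anal. **86**, 125–145 (1984)
2. Ajtai, M., Komlós, J., Tusnády, G.: On optimal matchings. Combinatorica **4**, 259–264 (1984)
3. Chiang, P.L., Hon, W.K., Huang, Y.C., Yang, L.T.: Online timely bin packing revisited: A simpler algorithm with optimality in special cases. arXiv:2611.09611 (2026)
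4. Coffman, E.G., Courcoubetis, C., Garey, M.R., Johnson, D.S., Shor, P.W., Weber, R.R., Yannakakis, M.: Bin packing with discrete item sizes, Part I. SIAM J. Discrete Math. **13**, 384–402 (2000)
5. Coffman, E.G., Shor, P.W.: Packings in two dimensions: Asymptotic average-case analysis of algorithms. Algorithmica **9**, 253–277 (1993)
6. Courcoubetis, C., Weber, R.R.: Stability of on-line bin packing with random arrivals and long-run-average constraints. Probab. Eng. Inf. Sci. **4**, 447–460 (1990)
7. Da Ros, F., Lackner, M.L., Musliu, N.: Theoretical lower bounds for the Oven Scheduling Problem. arXiv:2410.01368 (2024)
8. Finke, G., Jost, V., Queyranne, M., Sebő, A.: Batch processing with interval graph compatibilities between tasks. Discrete Appl. Math. **156**, 556–568 (2008)
9. Lackner, M.L., Mrkvicka, C., Musliu, N., Walkiewicz, D., Winter, F.: Exact methods for the oven scheduling problem. Constraints **28**, 320–361 (2023)
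10. Leighton, T., Shor, P.W.: Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. Combinatorica **9**, 161–187 (1989)
11. Lueker, G.S.: An average-case analysis of bin packing with uniformly distributed item sizes. Tech. Rep. 181, University of California, Irvine (1982)
12. Shah, D., Tsitsiklis, J.N.: Bin packing with queues. J. Appl. Probab. **45**, 922–939 (2008)
13. Shor, P.W.: The average-case analysis of some on-line algorithms for bin packing. Combinatorica **6**, 179–200 (1986)
14. Shor, P.W.: How to pack better than Best Fit: Tight bounds for average-case on-line bin packing. In: Proc. 32nd FOCS, pp. 752–759 (1991)
15. Talagrand, M.: Upper and Lower Bounds for Stochastic Processes. Springer (2014)

## A Appendix

We write $\mathrm{Sk}(\mu)$ for the difference of two independent Poisson variables of mean $\mu$. Let $X$ be such a difference, or a sum of independent centered variables bounded by 1 in absolute value. If $X$ has variance $v\ge1$, then $\mathbb EX^4\le3v^2+v$, and Hölder's inequality gives
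$$\mathbb EX^+=\tfrac12\mathbb E|X|\gtrsim\sqrt v.\tag{3}$$

To *Poissonize* means to replace $n$ by a Poisson number of jobs with mean $n$. The two instances can be coupled to differ in at most $\sqrt n$ jobs on average. Deleting a job, or adding it as its own batch, raises $U$ by at most 1 and does not raise $H$.

### A.1 Proof of Proposition 1

We ignore attributes and eligibility, which only enlarges the set of batchings. Every batch has $\omega$-weight at most 1, so $U\ge\big(\sum_j(\omega_j-s_j/c)\big)^+$. By (3),
$$\mathbb EU\gtrsim\sqrt n.\tag{4}$$
The other two estimates come from perturbing the weights. The constructions adapt those of Shor [13] and of Ajtai, Komlós and Tusnády [2].

**Perturbed weights.** Call a job *marked* if $c/3<s_j<2c/3$ and $s_j\ne c/2$. Represent it by the point $z_j=(t_j,y_j)$, where $y_j=6|s_j/c-1/2|\in(0,1)$. Give it the sign $\sigma_j=+1$ if it is light and $\sigma_j=-1$ if it is heavy. Given the points, the signs are independent and fair.

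The possible heights $y_j$ have spacing $6/c$, and each has probability $2/c$. So for every interval $I\subseteq[0,1]$ of length at least $12/c$,
$$|I|/6\le\Pr(j\text{ is marked and }y_j\in I)\le|I|/2.\tag{5}$$

A *couple* $(i,j)$ is a marked light job $i$ and a heavy job $j$ in one batch. Then $j$ is marked and $y_j\le y_i$.

Take functions $f,\bar f:[0,1]^2\to[0,1]$, which may depend on the instance. Give marked light jobs the weight $f(z_i)/2$, marked heavy jobs the weight $1-\bar f(z_j)/2$, and all others the weight $\omega_j$. Jobs of positive weight are larger than $c/3$, so a batch has at most two of them. A batch without a couple has weight at most 1. By (2), also after Poissonization,
$$2\,\mathbb EU\ge\mathbb E\Big[\sum_{\text{marked light}}f(z_i)-\sum_{\text{marked heavy}}\bar f(z_j)-\sum_{\text{couples}}\big(f(z_i)-\bar f(z_j)\big)\Big].\tag{6}$$

**The cost of the tolerance.** We show that $\mathbb EU\gtrsim\kappa^{3/2}/w$. By (4), we may Poissonize and assume $nw^2\le\kappa^3$. For a small constant $\varepsilon\in(0,1)$ chosen below, put
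$$K=\lfloor\kappa/5\rfloor,\qquad\alpha=\frac{\varepsilon^2K}{nw^2},\qquad\delta_i=\frac{8^{-i}}{\lceil\alpha\rceil},\qquad h_i=\frac{\alpha\delta_i}2.$$
We have $1/w\ge e^\kappa/\kappa^3$, $1/(\alpha w)\ge e^\kappa/\kappa$, $\alpha\ge\varepsilon^2/\kappa^3$ and $8^K\le e^{\kappa/2}$. For large $\kappa$, it follows that
$$\delta_i/w\ge e^{\kappa/4}\quad\text{and}\quad ch_i\ge e^{\kappa/4}\qquad(0\le i\le K).\tag{7}$$

Let $X(B)$ be the sum of the signs of the points in a region $B$. Starting from $g_0=0$, we build functions $g_0\le\dots\le g_K$ on $[0,1]$.

At stage $i<K$, divide $[0,1]$ into intervals of length $\delta_i$. The function $g_i$ is linear on each of them. Call such an interval $I$ *active* if $|g_i'|\le2\alpha\sqrt K$ on $I$. Let $\tau_I$ be the tent function on $I$ with slopes $\pm\alpha$ and height $h_i$. An active interval has

- a *triangle* $\{t\in I,\ 0<y-g_i(t)\le\tau_I(t)\}$, and inside it
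- a *core* $\{t\text{ in the middle half of }I,\ h_i/6<y-g_i(t)<h_i/3\}$.

Obtain $g_{i+1}$ by adding the tents of those active intervals whose core has $X>0$.

Since $\int_I\tau_I'=0$, we get $\int(g_i')^2\le i\alpha^2$. So at least three quarters of the intervals are active at each stage. The final function $g=g_K$ satisfies $|g'|\le3\alpha\sqrt K$, and all triangles lie below height $8h_0/7<1$.

Let $\bar g(t)=\max_{|t'-t|\le w}g(t')$. Use $f=\mathbf 1\{y\le g(t)\}$ and $\bar f=\mathbf 1\{y\le\bar g(t)\}$ in (6). Every couple has $f(z_i)\le\bar f(z_j)$. Calling $\{g<y\le\bar g\}$ the *rim*, we obtain
$$2\,\mathbb EU\ge\mathbb EX(\{y\le g\})-\mathbb E\,\#\{\text{marked heavy jobs in the rim}\}.\tag{8}$$

The cores of stage $i$ avoid the band $\{g_{i+1}<y\le g_{i+1}+h_i/6\}$. They lie below it if the tent was added, and above it otherwise. This band contains all later triangles and the rim, because $\sum_{i'>i}h_{i'}\le h_i/7$ and, by (7), $\bar g-g\le3\alpha\sqrt Kw\le h_i/42$.

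The construction inspects only cores. Hence, given the earlier stages, the points in the current triangles have their original Poisson law. The same holds for the rim, given all stages.

By (5) and (7), a core of stage $i$ contains on average at least $n\alpha\delta_i^2/144\ge1$ points. The rest of its triangle contributes an independent centered amount to $X$. So an active interval raises the signed count under the curve by $\mathbb EX(\text{core})^+\gtrsim\delta_i\sqrt{n\alpha}$ on average. Summing over intervals and stages gives, with $\gamma$ absolute,
$$\mathbb EX(\{y\le g\})\ge\gamma K\sqrt{n\alpha}=\gamma\varepsilon K^{3/2}/w.$$

If $(t,y)$ lies in the rim, then $t$ is within $w$ of a point where a non-constant linear piece of $g$ has the value $y$. There are $1/\delta_K$ pieces. Each has a range of length at most $6\sqrt Kh_K$, so by (7) it meets at most $2\sqrt Kch_K$ possible heights. This gives at most $\alpha c\sqrt K$ such points in total.

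Heavy jobs have intensity $n/c$ at each possible height. The last term of (8) is therefore at most $2nw\alpha\sqrt K=2\varepsilon^2K^{3/2}/w$. Choosing $\varepsilon\le\gamma/4$ proves the claim. Together with (4), it gives $\mathbb EU\gtrsim D_0$.

**The trade-off.** We return to exactly $n$ jobs and show that, for every integer $1\le m\le\ell$,
$$\mathbb EU+\mathbb EH/m\ge\gamma_1\sqrt{n\ell/m}.\tag{9}$$

Let now $K=\lfloor\ell/3\rfloor$. Consider the points $\zeta_j=(t_j,my_j)$ in $[0,1]\times[0,m]$. Fix a smooth function $0\le\psi\le1$ that has compact support in $(0,1)^2$ and equals 1 on $[\frac14,\frac34]^2$.

For $0\le i<K$, tile the rectangle by $m4^i$ squares $F$ of side $2^{-i}$. With $\zeta_F$ the lower left corner of $F$, put
$$\psi_F(\zeta)=2^{-i}\psi\big(2^i(\zeta-\zeta_F)\big),\qquad X_F=\sum_{\text{marked}}\sigma_j\psi_F(\zeta_j).$$
For large $\ell$, (3) and (5) apply to $2^iX_F$. They give $\mathbb E|X_F|\gtrsim v_i$ and $\mathbb EX_F^2\lesssim v_i^2$, where $v_i=4^{-i}\sqrt{n/m}$.

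Let $A$ be a large constant and $\varphi_0=0$. Call a square of side $2^{-i}$ *active* if $|\nabla\varphi_i|\le A\sqrt K$ somewhere on it. Set
$$\varphi_{i+1}=\varphi_i+\sum_{F\text{ active}}\operatorname{sign}(X_F)\,\psi_F.$$

The second derivatives of $\varphi_i$ are $O(2^i)$, so $\nabla\varphi_i$ varies by $O(1)$ on each $F$. By induction, $|\nabla\varphi_i|\le A\sqrt K+C\le2A\sqrt K$ everywhere. Since $\int\nabla\psi_F=0$, we also have $|\int\nabla\varphi_i\cdot\nabla\psi_F|\lesssim|F|$. Hence $\int|\nabla\varphi_i|^2\lesssim im$, and the fraction of inactive squares is always $O(A^{-2})$. The Cauchy–Schwarz inequality yields
$$\mathbb E\sum_{F\text{ active}}|X_F|\ge(\gamma-C/A)\,m4^iv_i\gtrsim\sqrt{nm}.$$

Now use (6) with
$$f(t,y)=\bar f(t,y)=1-y+\frac{\varphi_K(t,my)}{2Am\sqrt K}.$$
This function is non-increasing in $y$, equals 1 at $y=0$, and equals 0 at $y=1$. It is $(1/m)$-Lipschitz in $t$. The term $1-y$ contributes zero to $\mathbb E\sum_j\sigma_jf(z_j)$, so this expectation is at least of order $\sqrt{nK/m}$.

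The sum over couples in (6) is at most $\sum|t_i-t_j|/m\le3H/m$, because both jobs of a couple are larger than $c/3$. This proves (9).

Finally, let $u=\mathbb EU$ and $m=\lfloor\min(\ell,\gamma_1^2n\ell/(4u^2))\rfloor$. If $m=0$, then $u\gtrsim n\ell/u$. Otherwise (9) gives $\mathbb EH\gtrsim\sqrt{n\ell m}$, and (4) gives $m\gtrsim n\ell/u^2$. Thus $\mathbb EH\gtrsim n\ell/u$. ∎

### A.2 Combining two matching theorems

We use two published results; see [15, Chapters 4 and 14]. Place unit masses at $N\ge2$ independent uniform points of $[0,1]^2$. With probability $1-O(N^{-4})$, they can be transported to the uniform measure of total mass $N$ in each of the following ways.

- **Leighton–Shor [10].** No mass moves farther than $C(\ln N)^{3/4}/\sqrt N$.
- **Shor [14].** No mass moves vertically by more than $C\sqrt{(\ln N)/N}$, and the total horizontal movement is at most $C\sqrt{N\ln N}$.

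In [15], these are stated as matchings to evenly spread points. Such points represent the cells of a partition into rectangles of area $1/N$ and diameter $O(N^{-1/2})$, which gives the form above.

Let $x$ be a real array with $R$ rows and $S$ columns. A *plan* for $x$ consists of real numbers $g_{r,i}$ with $0\le r\le R$ and $1\le i\le S$. We read $g_{r,i}$ as the amount passed from row $r$ to row $r+1$ in column $i$. The *backlog* of the plan is
$$Q_{r,i}=\sum_{i'\le i}\big(x_{r,i'}+g_{r-1,i'}-g_{r,i'}\big).$$
The plan is *closed* if $g_{0,i}=g_{R,i}=0$ for all $i$ and $Q_{r,S}=0$ for all $r$.

The next lemma merges a plan of small total backlog with a plan of small maximal backlog. Its proof is a discrete form of Lipschitz truncation [1].

**Lemma 2.** *Suppose that $x$ has closed plans $g^1,g^2$ with backlogs $Q^1,Q^2$. Suppose that $|g^1|,|g^2|\le\alpha$ and $|Q^2|\le\beta$ entrywise, where $\beta>0$. Then $x$ has a closed plan with*
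$$|g|\le3\alpha,\qquad|Q|\le3\beta,\qquad\sum|Q|\le25\sum|Q^1|.$$

*Proof.* For $0\le i\le S$, let $\Psi_{r,i}=\sum_{i'\le i}(g^1_{r,i'}-g^2_{r,i'})$. Then $\Psi_{r-1,i}-\Psi_{r,i}=Q^1_{r,i}-Q^2_{r,i}$. Moreover $\Psi$ vanishes if $r\in\{0,R\}$ or $i\in\{0,S\}$. Define
$$\tilde\Psi_{r,i}=\max\Big(-2\beta\min(r,R-r),\ \min_{r'}\big(\Psi_{r',i}+2\beta|r-r'|\big)\Big).$$
This array vanishes on the same boundary. It is $2\beta$-Lipschitz in $r$ and $2\alpha$-Lipschitz in $i$. Therefore $g_{r,i}=g^2_{r,i}+\tilde\Psi_{r,i}-\tilde\Psi_{r,i-1}$ is a closed plan. Its backlog is $Q^2_{r,i}+\tilde\Psi_{r-1,i}-\tilde\Psi_{r,i}$, and the first two bounds follow.

Fix $i$ and omit it from the notation. Call $r$ *bad* if $|\Psi_r-\Psi_{r'}|>2\beta|r-r'|$ for some $r'$. If $r$ is not bad, then $\tilde\Psi_r=\Psi_r$. A bad $r$ is an endpoint of an integer interval $[u,v]$ with
$$\sum_{u<\rho\le v}|Q^1_\rho|>\beta(v-u)\ge\beta(v-u+1)/2.$$
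A minimal subfamily of these intervals with the same union covers each integer at most twice. So at most $4\sum_r|Q^1_r|/\beta$ indices are bad.

Unless $r-1$ or $r$ is bad, $Q_r=Q^1_r$. The other rows contribute at most $3\beta\cdot8\sum_r|Q_r^1|/\beta$. Summing over $i$ finishes the proof. ∎

We need such plans for cells that contain arbitrarily many jobs. The next lemma provides them, with logarithms that depend only on the size of the array.

**Lemma 3.** *Let $L$ be sufficiently large, $\ln L\le K\le2\ln L$, and $\theta\ge1$. Let $\xi$ be an $L\times L$ array with independent entries $\mathrm{Sk}(\mu_{r,i})$, where $\mu_{r,i}\le\theta^2K$. Then there is a random array $x$ with $\mathbb E\|\xi-x\|_1\lesssim\theta$ that always has the following properties. Its mean entry $\bar x$ satisfies $|\bar x|\lesssim\theta K$, and $x-\bar x$ has a closed plan with*
$$|g|\lesssim\theta K,\qquad|Q|\lesssim\theta K^{3/2},\qquad\sum|Q|\lesssim\theta KL^2.\tag{10}$$

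*Proof.* **Poisson counts.** Take a Poisson process of intensity $K$ on $[0,L]^2$, with $N$ points. Consider the counts in the unit cells, minus their mean $N/L^2$.

Any transport of the points to the uniform measure gives a closed plan for this array. Move all mass first horizontally and then vertically. The net flows across horizontal cell edges are the $g_{r,i}$. By conservation of mass, the net flows across vertical edges are the $Q_{r,i}$.

Cut the square into $\lceil\sqrt K\rceil$ equal horizontal bands. By Bernstein's inequality, with probability $1-O(L^{-7})$ the number of points below each band boundary is within $O(KL)$ of its expectation. Then $N\asymp KL^2$, and every band has $\Theta(\sqrt KL^2)$ points. Apart from a further event of probability $O(L^{-7})$, we obtain two plans.

For the first, apply Shor's theorem conditionally on $N$. Vertical moves have length $O(1)$ and the target density is $O(K)$, so $|g^1|\lesssim K$. The sum $\sum|Q^1|$ is at most $N$ plus the total horizontal movement, and hence $O(KL^2)$.

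For the second, condition on the band counts. Map each band affinely onto the unit square and apply the Leighton–Shor theorem. This makes each band uniform, by moves of $O(\sqrt K)$ horizontally and $O(1)$ vertically. The target density is again $O(K)$, so $|g^2|\lesssim K$ and $|Q^2|\lesssim K^{3/2}$. Equalizing the bands requires an additional, purely vertical flow of $O(KL)/L=O(K)$ per unit width.

Lemma 2 now gives one plan satisfying (10) with $\theta=1$.

**A convex formulation.** Let $\mathcal P$ be the set of arrays $x$ such that $|\bar x|\le K$ and $x-\bar x$ has a closed plan satisfying (10), with $\theta=1$ and suitable fixed constants. This is a convex polyhedron containing 0. Let $\Phi$ be the $\ell^1$-distance to $\mathcal P$, which is a convex function.

An array $\eta$ with independent $\mathrm{Sk}(K)$ entries is the difference of two Poisson arrays. So it lies in $\mathcal P$ with probability $1-O(L^{-7})$. Since $\Phi(\eta)\le\|\eta\|_1$, the Cauchy–Schwarz inequality gives $\mathbb E\Phi(\eta)\lesssim L^2\sqrt KL^{-7/2}\lesssim1$.

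**Comparison.** We claim that, for an absolute constant $B$ and all $\mu\le\theta^2K$, the variable $\mathrm{Sk}(\mu)/(B\theta)$ is smaller than $\mathrm{Sk}(K)$ in the convex order.

Adding an independent centered variable moves upward in this order, so assume $\mu=\theta^2K$. The order is preserved under independent sums. Splitting both variables into $\lfloor K\rfloor$ summands, it suffices to compare $X/B$ with $Y$, where $X=\mathrm{Sk}(\theta^2\nu)/\theta$, $Y=\mathrm{Sk}(\nu)$ and $1\le\nu\le2$. By symmetry, we need $\mathbb E(X/B-u)^+\le\mathbb E(Y-u)^+$ for $u\ge0$.

On the one hand,
$$\mathbb E(Y-u)^+\ge\Pr(Y=\lceil u\rceil+1)\ge e^{-4}(u+2)^{-(u+2)}.$$
On the other hand, $\mathbb Ee^{sX}=\exp\big(2\theta^2\nu(\cosh(s/\theta)-1)\big)\le\exp(2e^s)$ for $s>0$. Using $z^+\le e^{sz}/s$ with $s=\ln(u+2)$, we get
$$\mathbb E(X/B-u)^+\le(2/B)\,e^{2u+4}(u+2)^{-Bu}.$$
As $(u+2)^2\le4e^u$, the claim holds with $B=8e^8$.

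Replacing the entries one at a time gives $\mathbb E\Phi(\xi/(B\theta))\le\mathbb E\Phi(\eta)\lesssim1$. Let $x$ be $B\theta$ times a point of $\mathcal P$ nearest to $\xi/(B\theta)$. ∎

### A.3 Proof of Proposition 2

Let $\Lambda$ be a large constant. If $n/D$ is bounded by a constant, leave all jobs unpaired. We may thus assume that both $c$ and $n/(\Lambda D)$ are large. We Poissonize, at a cost of $O(\sqrt n)$ unpaired jobs.

Pair the jobs of size $c/2$ consecutively in time. Undo those pairs whose times differ by more than $1/D$. At most $D$ pairs are undone, and the remaining time differences sum to at most 1. Jobs of size $c$ stay alone.

**Rows.** Let $c'=\lfloor(c-1)/2\rfloor$. For $1\le l\le c'$, *level* $l$ consists of the heavy size $\lfloor c/2\rfloor+l$ and the complementary light size. We distribute the jobs over $R$ rows, where $R$ is a power of two.

- If $c\le n/(\Lambda D)$, take $R\in[c',2c')$. Every level becomes a row, except that $R-c'$ levels are each divided into two consecutive rows by fair coin flips.
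- Otherwise, take the largest $R\le n/(\Lambda D)$. Give each job of level $l$ a uniform rank in $((l-1)/c',l/c')$. Divide $(0,1)$ into $R+1$ equal parts. Row $r$ consists of the heavy jobs of part $r$ and the light jobs of part $r+1$. This omits $O(n/R)=O(D)$ jobs on average.

In both cases, a heavy job of row $r$ fits together with every light job of a row $r'\ge r$. The heavy and the light jobs of the rows form independent Poisson processes in time. Both kinds have the same rate $\nu_r\in[n/(6R),n/R]$ in row $r$.

**Columns and slots.** Put $K=\ln R\le K_*$ and $\theta=n/(RD)\ge\Lambda$. Let $S$ be the least power of two with $S\ge RD^2/(nK)$, and let $L=\min(R,S)$. Since $D^2\ge n$,
$$L\ge R/K\ge\sqrt R,\qquad D\le\theta KS\le2D,\qquad\nu_r/S\le\theta^2K.$$

Divide $[0,1]$ into $S$ equal columns, and each column into $M=\lceil\theta\rceil$ equal *slots*. A slot has length at most $K/D$. In each row, it holds on average at least $\theta K/24$ jobs of each kind. Let $\xi_{r,i}$ be the *imbalance* of cell $(r,i)$, that is, its number of heavy jobs minus its number of light jobs.

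**A non-negative plan.** Apply Lemma 3 to each $L\times L$ square of $\xi$. This gives an array $x$ with $\mathbb E\|\xi-x\|_1\lesssim\theta RS/L^2\lesssim D$. Let $\bar x_{r,i}$ be the mean of $x$ over the square containing $(r,i)$. The plans of the squares join to a closed plan $g^\circ$ for $x-\bar x$. Set
$$g_{r,i}=g^\circ_{r,i}+\sum_{r'\le r}\bar x_{r',i}+d_i,\qquad d_i=\max_r\Big|g^\circ_{r,i}+\sum_{r'\le r}\bar x_{r',i}\Big|.$$
Then $g\ge0$ is a plan for $x$ with the same backlog $Q$ as $g^\circ$. In particular $Q_{r,S}=0$. Also $|g_{r,i}-g_{r-1,i}|\lesssim\theta K$.

In a strip of $L$ columns, $\sum_id_i$ is at most $O(\theta KL)$ plus the largest absolute partial sum of the totals of $x$ over the squares of the strip. With $\xi$ in place of $x$, Doob's inequality bounds the expectation of this maximum by $O(\sqrt{nL/S})$. There are $S/L$ strips, so
$$\mathbb E\sum_ig_{0,i}\lesssim\theta KS+\mathbb E\|\xi-x\|_1+\sqrt{nS/L}\lesssim D.\tag{11}$$

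**Carrying out the plan.** Regard the jobs as divisible unit masses. We add dummy mass in four steps.

1. Scan each cell in time order. Whenever its running imbalance reaches $\pm q$, where $q=\lceil4\theta K\rceil$, reset it to zero by adding mass $q$ of the opposite kind.
2. In the last slot of each cell, add mass so that the imbalance of the cell becomes $x_{r,i}$.
3. Put $\mu=\theta K/48$. If a slot of a row has fewer than $\mu$ real jobs of some kind, add mass $\mu$ of both kinds.
4. In each slot of column $i$, add heavy mass $g_{0,i}/M$ to row 1. Then, for $r=1,\dots,R$, pass heavy mass $g_{r,i}/M$ from row $r$ to row $r+1$ within the slot. Mass leaving row $R$ is set aside.

We bound the added mass. In step 1, $\mathbb Ee^{\pm\xi_{r,i}/\theta}\le e^{2K}$. By Doob's inequality and the strong Markov property, each further reset in a cell has conditional probability at most $2e^{2K-q/\theta}\le2/R^2$. The expected mass added is therefore $O(RSq/R^2)=O(D)$.

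Step 2 adds at most this mass plus $\|\xi-x\|_1$. By Chernoff's bound, step 3 adds on average $O(RSM\mu e^{-\theta K/192})$, which is $O(D)$ for large $\Lambda$. Step 4 adds $O(D)$ on average by (11).

Step 4 changes the heavy mass in a slot of a row by $O(\theta K/M)=O(K)$, with a constant independent of $\Lambda$. For large $\Lambda$, this is at most $\mu/2$. So the step is possible, and every slot of every row keeps mass at least $\mu/2$ of each kind.

Each row is now balanced. Its cumulative imbalance is $Q_{r,i}$ at the end of column $i$. At the other slot ends in that column, it is $Q_{r,i-1}+O(\theta K)$, where $Q_{r,0}=0$.

**Matching.** In each row, match heavy and light mass in the order of their slots. The mass matched across the end of a slot equals the absolute cumulative imbalance there.

Suppose mass in slot $u$ is matched to mass in slot $v>u$. Then all mass of the latter kind in the slots strictly between them is matched across the end of slot $u$. Hence $(v-u-1)\mu/2\lesssim\theta K^{3/2}$, and so $v-u\lesssim\sqrt K$. Matched times thus differ by $O(K^{3/2}/D)$.

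Delete the dummy mass. What remains is a fractional matching between real jobs. Heavy mass only moved to later rows, so all its pairs fit into an oven. A pair in slots $u\le v$ has time difference at most $(v-u+1)K/D$. The expected total time difference is therefore at most
$$\frac KD\Big(n+CM\,\mathbb E\sum_{r,i}\big(|Q_{r,i}|+\theta K\big)\Big)\lesssim\frac KD\,(n+MRS\theta K)\lesssim\frac{nK}D.$$

All light mass was matched before the deletion, so the expected unmatched real light mass is $O(D)$. The rows contain equally many heavy and light jobs on average, so the same holds for the heavy mass. A fractional bipartite matching is a convex combination of matchings. Sampling from this combination preserves all three estimates. ∎

### A.4 Proof of Theorem 2

**The error term of Lemma 1.** A job of size less than $c$ is large only if no other job has size 1. The expected number of such jobs is at most $n(1-\pi_1)^{n-1}=O(1)$.

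If any small job exists, all jobs of size 1 are small. So a non-full batch of GAC+ whose label has time $t\ge w$ forces $[t-w,t)$ to contain fewer than $c$ jobs of size 1. These intervals are disjoint, and each contains a cell of the grid with spacing $w/2$. At most one non-full batch has $t<w$. Chernoff's bound gives
$$\mathbb EZ\lesssim1+e^{-\gamma nw}/w.$$
For large $nw$, this is an arbitrarily small fraction of the orders claimed in cases 1 and 2. By (1), it suffices to bound $\mathbb EU$ from below for all methods, and $\mathbb E[U+H]$ from above for one.

**Lower bounds.** In cases 1 and 2, there is a non-zero $\phi\in[-1,1]^\Sigma$ with $\phi\cdot v\le0$ for all patterns $v$. We can choose it with $\phi\cdot\pi>0$ in case 1 and $\phi\cdot\pi=0$ in case 2.

Give job $j$ the weight $\phi(s_j)$. Full batches have weight at most 0. Other batches have weight at most $c$ and unused capacity at least $1/c$. So the unused capacity of any set of batches is at least $c^{-2}$ times the positive part of its weight. This settles case 1, whose upper bound is trivial.

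In case 2, the weights are centered and have positive variance, so (3) gives $\mathbb EU\gtrsim\sqrt n$. Let $\delta=Anw^2$ for a large constant $A$. If $\delta>1$, then $1/w\lesssim\sqrt n$ and we are done.

Otherwise, take $\lfloor1/\delta\rfloor$ disjoint intervals $I$ of length $\delta$. The batches whose largest time lies in $I$ consist of the jobs in $I$, apart from jobs within distance $w$ of an endpoint. Their expected unused capacity is at least $c^{-2}(\gamma\sqrt{n\delta}-4nw)\gtrsim nw$. Summing over the intervals gives $\mathbb EU\gtrsim1/w$.

**Upper bound in case 2.** Poissonize, and write $\pi=\sum_v\lambda_vv$ over some patterns, with $\lambda_v>0$. Assign each job of size $s$ at random to a position of that size in one of these patterns. Each such position in $v$ is chosen with probability $\lambda_v/\pi_s$. The jobs assigned to a position of $v$ then form a Poisson process of rate $\nu=\lambda_vn$.

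Open a batch with pattern $v$ at each time $i/\nu\le1$, $i\ge1$. Put $q=\lfloor\min(\sqrt n,\nu w/2)\rfloor\ge2$. For each position, match jobs and openings in order of arrival. Whenever $q$ jobs or $q$ openings are waiting, discard them.

A matched job is within $q/\nu\le w/2$ of its opening. So the batches are feasible, and $\mathbb EH\lesssim\sqrt n$.

Between two discards, the compensated Poisson process changes by at least $q-1\ge q/2$. Its increments between stopping times are orthogonal, so the expected number of discards is at most $4\nu/q^2$. On average, at most $4\nu/q+q\lesssim\sqrt n+1/w$ jobs and openings remain unmatched. Processing the unmatched jobs alone gives $\mathbb EU\lesssim\sqrt n+1/w$.

**Upper bound in case 3.** List the jobs by decreasing time. Their sizes are independent of the ordered times, and we extend them to an infinite independent sequence. Let $T\ge1$ be minimal such that the first $T$ jobs can be divided into patterns. We claim that $T$ has an exponential tail.

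Let $P$ be the number of patterns, let $A=c^2P$, and let $e_1$ be the unit vector of size 1. With probability $1-O(e^{-\gamma m})$, both of the following hold:

- For every $i\in[m,2m]$, the count vector $x$ of the first $i$ sizes satisfies $x-Ae_1\in\Gamma$. This follows from Hoeffding's inequality, as $\pi$ is an interior point.
- Positions $m+1,\dots,2m$ contain $c$ consecutive jobs of size 1. Hence, for some such $i$, the total size is divisible by $c$.

For this $i$, write $x-Ae_1=\sum_v\lambda_vv$ with $\lambda_v\ge0$, and form $\lfloor\lambda_v\rfloor$ batches of each pattern $v$. There remain $A$ jobs of size 1 and at most $cP$ further jobs. Complete each of the latter to a full batch with jobs of size 1. The number of jobs still left is divisible by $c$, and they all have size 1. So $T\le2m$, which proves the claim.

Cut the list into successive segments by this rule. Keep the full batches of each segment that ends by position $n$ and spans time at most $w$. Process all other jobs alone. We bound the costs by summing over all $n$ possible starting positions.

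Given the sizes, a segment of length $T$ spans expected time $(T-1)/(n+1)$. Thus $\mathbb EH\le\mathbb ET^2=O(1)$. The unfinished last segment contains on average at most $\sum_ii\Pr(T>i)=O(1)$ jobs.

A segment of length at most $nw/2$ spans more than $w$ with probability at most $\Pr(\mathrm{Bin}(n,w)\le nw/2)\le e^{-nw/8}$. Together with the tail of $T$, this gives
$$\mathbb EU\lesssim1+ne^{-\gamma nw}\lesssim1+e^{-\gamma nw/2}/w.\qquad∎$$
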